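# Barrier Coordinates with Bounded Drift for Directed Safe Coordination in Moving Convex Corridors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the speed that barrier coordinates demand of agents in a moving convex corridor in $\mathbb R^d$. On a moving interval, a point with constant logarithmic barrier coordinate never outruns the walls. For coordinates that are defined for all convex bodies and depend only on the current corridor, we call the worst ratio of these two speeds the drift gain. For $d\ge2$, we show that gradient and radial coordinates have infinite gain, and that every choice has gain strictly above the Lipschitz constant of the Steiner point, which exceeds $\sqrt{2d/\pi}$. Our main result constructs diffeomorphic coordinates whose gain is at most polynomial in $d$, regardless of aspect ratio and distance to the wall. The exponent is large, and the construction is not an efficient algorithm. It extends networked admissibility-preserving control over rooted digraphs to smoothly moving convex corridors, under a regional compatibility condition.

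## I. Introduction

Safe coordination asks a network to agree without any agent leaving a prescribed region or exceeding its actuator limits. Unconstrained consensus over digraphs is well understood [1], [2], and barrier methods handle time-varying constraints for single systems [3], [4]. When the region moves, part of the actuator authority must be spent on following it. Sinha, Gopikannan, and Kumar [5] quantified this part for scalar agents. Their networked Admissibility-Preserving Control (APC) runs consensus in the logarithmic barrier coordinate of a moving interval. Its compatibility test rests on one identity: a point with frozen barrier coordinate moves at a convex combination of the endpoint velocities. Following the corridor therefore costs at most the wall speed, however narrow the corridor is. The design in [5] extends axis by axis to boxes and leaves coupled constraints open.

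We ask whether a bound of this kind survives in general convex corridors. This is a question about parametrizing convex bodies. The Steiner point selects one point of each body with the smallest possible Lipschitz constant in the Hausdorff metric [6], [7]. The parametrization theorems in [8] and [9, Sec. 9.7] cover the whole body with constants depending only on the dimension, but their maps are not injective and cannot serve as coordinates. Radial maps between bodies [10] and nearest-point maps between nearby boundaries [11] are injective, but their estimates require bounds on aspect ratio or curvature. The sweeping process [12] moves points no faster than the walls, but it depends on the corridor's history and merges trajectories on the boundary. To our knowledge, no injective parametrization with a bound depending only on the dimension was known.

We construct one. There are four contributions: (i) gradient and radial extensions of the logarithmic coordinate have infinite drift gain when $d\ge2$; (ii) for $d\ge2$, no choice of coordinates attains even the Steiner constant; (iii) there are diffeomorphic coordinates for all convex bodies with gain at most $(2d)^C$, where $C$ is an absolute constant; and (iv) these coordinates carry the cascade and the regional safety guarantees of [5] to smoothly moving convex corridors.

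## II. Problem Formulation

Consider $N$ agents on a fixed digraph with weights $a_{ij}\ge0$, in-degrees $d_i^{\rm in}=\sum_ja_{ij}$, and Laplacian $\mathcal L$.

**Assumption 1.** The digraph is rooted, that is, it has a directed spanning tree.

Then $e^{-\mathcal Lt}$ is row-stochastic and converges exponentially to $\mathbf 1\pi^\top$ for a probability vector $\pi$ [2]. Agent $i$ obeys $\dot x_i=u_i\in\mathbb R^d$. Each input component is produced by the Admissibility-Preserving Input Realization used in [5],
$$\dot u_{il}=p_{1,il}\,[\sigma_{il}(u_{il})v_{il}-p_{2,il}u_{il}],\qquad p_{1,il},p_{2,il}>0. \tag{1}$$
Here $v_{il}$ is the command, and the $C^1$ function $\sigma_{il}$ is positive on a bounded open actuator interval and zero at its ends. The product of these intervals is $\mathcal U_i$.

Let $\mathbb B$ and $\mathbb S$ be the closed unit ball and the unit sphere. A *convex body* is a compact convex set with nonempty interior. Its support function is $h_K(v)=\max_{x\in K}\langle x,v\rangle$, and the Hausdorff distance is $d_H(K,K')=\|h_K-h_{K'}\|$, with the norm of $C(\mathbb S)$. The corridor is the interior of a convex body $K(t)$.

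**Assumption 2.** The map $t\mapsto h_{K(t)}\in C(\mathbb S)$ is $C^2$ and bounded together with its first two derivatives. Each $K(t)$ contains a ball of radius $r_0>0$ and has diameter at most $D_0$. There are $\nu\ge0$ and a compact set $\mathcal W\subset\mathbb R^d$ such that, at each time, $\|\dot h_{K(t)}-\langle w,\cdot\rangle\|\le\nu$ for some $w\in\mathcal W$.

Thus $\mathcal W$ contains the translation velocities, and $\nu$ bounds the remaining wall speed.

A *barrier atlas* assigns to every convex body $K$ a homeomorphism $\Phi_K:\mathbb R^d\to\operatorname{int}K$. The barrier coordinate of $x$ is $z=\Phi_K^{-1}(x)$. The *drift gain* is
$$\Lambda(\Phi)=\sup_{z,\;K\ne K'}\frac{|\Phi_K(z)-\Phi_{K'}(z)|}{d_H(K,K')}. \tag{2}$$
The atlas is *smooth* if each $\Phi_K$ is a diffeomorphism and $(h_K,z)\mapsto\Phi_K(z)$ is locally the restriction of a $C^3$ map on $C(\mathbb S)\times\mathbb R^d$. The scalar atlas of [5], $\Phi_{[\xi_\ell,\xi_u]}(z)=(\xi_\ell+\xi_ue^z)/(1+e^z)$, has gain one. No controller can avoid the cost that (2) measures.

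**Lemma 1.** If $0<\bar u<\Lambda(\Phi)\nu$, there are a value $z^\star$ and a periodic corridor, satisfying Assumption 2 with $\mathcal W=\{0\}$, in which no trajectory of speed at most $\bar u$ has barrier coordinate converging to $z^\star$.

*Proof.* Choose $K,K',z^\star,T$ with $d_H(K,K')/\nu<T<|\Phi_K(z^\star)-\Phi_{K'}(z^\star)|/\bar u$. Move smoothly back and forth along the Minkowski segment from $K$ to $K'$, taking time $T$ each way at wall speed at most $\nu$. Convergence to $z^\star$ would eventually require displacements larger than $\bar uT$ in time $T$. ∎

**Problem 1.** For $d\ge2$, decide whether a smooth atlas of finite gain exists, bound the least possible gain, and obtain safe consensus under Assumptions 1 and 2.

## III. Main Results

Throughout, $d\ge2$, and $\mathbb E_\theta$ denotes the uniform average over $\mathbb S$.

### A. Obstructions

The logarithmic coordinate is the derivative of a convex function, and it is also a radial rescaling about the midpoint. Call an atlas *monotone* if $\langle\Phi_K(z)-\Phi_K(z'),z-z'\rangle\ge0$ always holds. This includes all coordinates $z=\nabla F_K(x)$ with $F_K$ convex. Call it *radial* if $\Phi_K(z)-\Phi_K(0)$ is always a positive multiple of $z$.

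**Proposition 1.** Monotone atlases and radial atlases have infinite drift gain.

*Proof.* In the monotone case, put $z=s\theta$, divide the defining inequality by $s$, and let $s\to\infty$. Every limit point of $\Phi_K(s\theta)$ then maximizes $\langle\cdot,\theta\rangle$ on $K$. For smooth $\phi$ on $\mathbb S$ and small $\tau$, the function $1+\tau\phi$ is a support function, and the maximizer is $\theta+\tau(\phi(\theta)\theta+\nabla_{\mathbb S}\phi(\theta))$. Comparison with $\tau=0$ gives $\Lambda(\Phi)\ge|\nabla_{\mathbb S}\phi(\theta)|/\|\phi\|$, which is unbounded over $\phi$.

In the radial case, the length of the chord through $\Phi_K(0)$ parallel to the first axis is $2\Lambda(\Phi)$-Lipschitz in $K$. It equals $2$ for $[-1,1]\times[-\tau^2,\tau^2]^{d-1}$. The shear $x_2\mapsto x_2+\tau x_1$ moves this box by at most $\tau$ and leaves no such chord longer than $2\tau$. Let $\tau\to0$. ∎

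The Lipschitz constant of the Steiner point is
$$\mathsf S_d=d\,\mathbb E_\theta|\theta_1|=\frac{2\,\Gamma(d/2+1)}{\sqrt\pi\,\Gamma((d+1)/2)}.$$
The inequalities $x+\frac14<\Gamma(x+1)^2/\Gamma(x+\frac12)^2<x+\frac12$ for $x>0$ [13] give $2d+1<\pi\mathsf S_d^2<2d+2$. The next proof adds a boundary condition to the classical linearization argument for selections [6], [7].

**Theorem 1 (Unavoidable drift).** Every barrier atlas satisfies
$$\Lambda(\Phi)\ge\sqrt{1+\mathsf S_{d-1}^2}>\mathsf S_d>\sqrt{2d/\pi}.$$
In the plane, $\Lambda(\Phi)\ge\sqrt2$.

*Proof.* The strict inequalities follow from the bounds just given. Assume $\Lambda=\Lambda(\Phi)<\infty$.

*Step 1: A boundary selection.* Let $|z_k|\to\infty$. A subsequence of the $\Lambda$-Lipschitz maps $K\mapsto\Phi_K(z_k)$ converges pointwise to a $\Lambda$-Lipschitz map $b$. Since $\Phi_K$ is a homeomorphism, $b(K)\in\partial K$.

*Step 2: Linearization.* Let $F_k$ be the polynomials of degree at most $k$ on $\mathbb S$. For all $x\in\mathbb R^d$ and all small $\phi$ in a complement of the linear functions in $F_k$, the function $h=1+\phi+\langle x,\cdot\rangle$ is the support function of a convex body. By the theorems of Rademacher and Fubini, for some $\phi$ the map $b$ is differentiable at $(x,\phi)$ for almost every $x$. Since $b-x$ is bounded, the divergence theorem on large cubes gives such a point with $\operatorname{div}_xb\ge d-1/k$.

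Let $A_k:F_k\to\mathbb R^d$ be the derivative there, and let $n_k$ be an outer unit normal at $b$. The function $h\mapsto h(n_k)-\langle b,n_k\rangle$ is nonnegative and vanishes at that point. Hence $\langle A_k\psi,n_k\rangle=\psi(n_k)$ on $F_k$. A diagonal subsequence and the density of polynomials give $n\in\mathbb S$ and $A:C(\mathbb S)\to\mathbb R^d$ with
$$\|A\|\le\Lambda,\qquad\langle A\psi,n\rangle=\psi(n),\qquad\operatorname{tr}\big(x\mapsto A\langle x,\cdot\rangle\big)\ge d.$$

*Step 3: The norm of $A$.* The component of $A$ in $n^\perp$ is integration against an $n^\perp$-valued measure $\mu$, and $\int\langle\theta,d\mu(\theta)\rangle\ge d-1$. The point $n$ contributes nothing to this integral, so $|\mu|(\mathbb S\setminus\{n\})\ge d-1$. By averaging over unit vectors $\omega\in n^\perp$, some $\langle\omega,\mu\rangle$ has total variation at least $\mathsf S_{d-1}$ outside $\{n\}$. Choose the sign of $\omega$ so that its atom at $n$ is nonnegative. For $0\le\tau\le\pi/2$, the functional $\langle A\,\cdot\,,n\cos\tau+\omega\sin\tau\rangle$ then has norm at least $\cos\tau+\mathsf S_{d-1}\sin\tau$. Maximize over $\tau$. ∎

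### B. An atlas with polynomial gain

We parametrize a distant level set of the distance to the body by the sphere, and then carry this parametrization inward along a flow. Steepest descent is unsuitable, because it drives points into shallow ridges whose position is very sensitive to the walls. We instead restrict the motion to the subspace in which the nearly active normals have substantial components. The flow contracts within this subspace, and the total rotation of the subspace is bounded independently of the number of scales crossed.

Separating wide from narrow directions under a volume bound is an idea from nested convex body chasing [14]. The log-determinant estimate in Lemma 4 is standard in online row sampling [15], and related bounds on the movement of leading eigenspaces appear in [16].

Notation in this subsection is local. For a large absolute constant $\gamma$, set
$$\varepsilon=(2d)^{-\gamma},\quad\kappa=\varepsilon^{3/2},\quad\eta=\varepsilon^2,\quad L=d\ln(2/\eta),\quad p=\lceil L^2\rceil.$$
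We write $X\lesssim Y$ if $X\le L^cY$ for an absolute constant $c$ independent of $\gamma$. We write $o(1)$ for a quantity that tends to zero as $\gamma\to\infty$, uniformly in $d$ and all other data. In particular, $\varepsilon^{1/4}L^c=o(1)$. The symbol $\delta$ denotes a first variation.

We first need a center, a size, and a depth that are smooth in $h=h_K$:
$$s=d\,\mathbb E_\theta[h\theta],\quad R=2d\,\mathbb E_\theta h,\quad G=\mathbb E_\theta[h\,((d+1)\theta\theta^\top-\mathbf I)],\quad r=1/\operatorname{tr}G^{-1}.$$
The Steiner point $s$ commutes with translations, and $R,G,r$ are translation invariant.

**Lemma 2.** For nonempty compact convex $K$, we have $s\in K$, $\operatorname{diam}K\le R\le d\operatorname{diam}K$, and $|\delta s|,|\delta R|\le2d\|\delta h\|$. For a convex body, also $G\succ0$, $s+r\mathbb B\subset K$, and $|\delta r|\le d\|\delta h\|$.

*Proof.* The width $h(\theta)+h(-\theta)$ lies between $\langle\theta,v\rangle^2\operatorname{diam}K$ and $\operatorname{diam}K$, where $v$ is the direction of a diameter. This bounds $R$.

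For a standard Gaussian vector $X$, integration by parts gives $\mathbb E\nabla h(X)=\mathbb E[h(X)X]$ and $\mathbb E[\nabla h(X)X^\top]=\mathbb E[h(X)(XX^\top-\mathbf I)]$. In polar coordinates these read $s=\mathbb E_\theta\nabla h$ and $G=\mathbb E_\theta[\nabla h\,\theta^\top]$. Since $\nabla h\in K$ almost everywhere,
$$s+Gv=\mathbb E_\theta[(1+\langle\theta,v\rangle)\nabla h]\in K\qquad(|v|\le1).$$
For a body, $\partial_vh$ is nondecreasing and nonconstant on each line parallel to $v\neq0$. Thus $\mathbb E[\langle X,v\rangle\partial_vh(X)]>0$, and $G\succ0$. Finally, $r\le\lambda_{\min}(G)$ and $|\delta r|=r^2|\operatorname{tr}(G^{-2}\delta G)|\le\|\delta G\|\le d\|\delta h\|$. The other variations are immediate from the definitions. ∎

Let $q_1,\dots,q_m$ be the points of a cubic lattice in $\mathbb B$, and let $Q$ have rows $q_j^\top$. Take the lattice so fine that the fraction of these points in any convex subset of $\mathbb B$ differs from its volume fraction by at most $e^{-L}/100$. This is possible because the cells meeting the boundary of such a set have uniformly small total volume.

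For $I\subset\{1,\dots,m\}$, put $\Sigma_I=\sum_{j\in I}q_jq_j^\top$. Call $I$ *balanced* if
$$|I|\ge e^{-L}m/2,\qquad q_jq_j^\top\preceq(30d)^2\,\Sigma_I/|I|\quad(j\in I). \tag{3}$$

Fix a nonempty compact convex set $M$ and a level $a>0$. Write $h=h_M$, $R=R(M)$, $\vartheta=a^2/(a+R)$, and $f=\operatorname{dist}(\cdot,M)$. With $v$ uniform in $q+\eta\mathbb B$, define
$$g(y,q)=\vartheta\ln\mathbb E_v\exp\frac{\langle y,v\rangle-h(v)}{\vartheta},\qquad g_j=g(y,q_j),\qquad\varrho=\Big(\frac1m\sum_j[g_j]_+^p\Big)^{1/p}.$$
The functions $g_j$ and $\varrho$ are convex in $y$, and $|\nabla g_j-q_j|\le\eta$. The function $g$ is concave in $q$, because convolutions of log-concave functions are log-concave [17].

Where $\varrho>0$, put $\alpha_j=\partial\varrho/\partial g_j=m^{-1}[g_j/\varrho]_+^{p-1}$ and $\bar q=\sum_j\alpha_jq_j$. Then $\sum_j\alpha_j\le1$ and $\sum_j\alpha_jg_j=\varrho$. The nearly active normals are indexed by
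$$I^-=\{j:g_j\ge-3\varrho\},\qquad I^+=\{j:g_j>-3(1+1/d)\varrho\}.$$

**Lemma 3.** The set $\{a\le\varrho\le a+R\}$ lies in the interior of the shell $\{a/2\le f\le2(a+R)\}$. On this shell, with $n=\nabla f$:

(a) $\varrho=(1+o(1))f$, $\bar q=n+o(1)$, and $\nabla\varrho=n+o(1)$;

(b) at fixed $y$, $|\delta g_j|\le E:=2\|\delta h\|+|\delta a|+|\delta R|$, and hence $|\delta\varrho|\le E$;

(c) every $I$ with $I^-\subset I\subset I^+$ is balanced.

*Proof.* The function $\psi(v)=\langle y,v\rangle-h(v)$ is at most $f|v|$, so $\varrho\le(1+\eta)f$ everywhere. On the shell, $\psi(v)\le f\langle n,v\rangle$, with equality at $v=n$, and $\psi$ is $3(a+R)$-Lipschitz.

Let $\bar g$ be the maximum of $\psi$ on $q+\eta\mathbb B$. Shrinking this ball toward a maximizer by a factor $\tau\le1$ gives
$$0\le\bar g-g\le\vartheta d/\tau+6\tau\eta(a+R).$$
This also holds trivially for $\tau>1$. Minimizing over $\tau$ yields
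$$0\le\bar g-g\le2\sqrt{6d\eta}\,a=o(1)a. \tag{4}$$
Hence $g\ge(1-o(1))f$ on $(n+\eta\mathbb B)\cap\mathbb B$. That set contains a ball of radius $\eta/2$, so its volume fraction is at least $e^{-L}$. Therefore
$$\varrho\ge(e^{-L}/2)^{1/p}(1-o(1))f=(1-o(1))f.$$
Next, $\varrho=\sum_j\alpha_jg_j\le f(\langle n,\bar q\rangle+\eta)$ and $|\bar q|\le1$, so $\bar q=n+o(1)$. Also $|\nabla\varrho-\bar q|\le\eta$. This proves (a). The first assertion of the lemma follows from (a), the global upper bound on $\varrho$, and convexity.

For (b), the direct contribution of $\delta h$ is at most $(1+\eta)\|\delta h\|$. The mean of $\psi$ under the density proportional to $e^{\psi/\vartheta}$ equals $g-\vartheta\partial_\vartheta g$ and lies in $[g,\bar g]$. Thus $|\vartheta\partial_\vartheta g|=o(1)a$ by (4). Combine this with $|\delta\vartheta|/\vartheta\le(2|\delta a|+|\delta R|)/a$.

For (c), consider the convex sets $C^-=\{q\in\mathbb B:g\ge-3\varrho\}$ and $C^+=\{q\in\mathbb B:g\ge-3(1+1/d)\varrho\}$. The volume fraction $V$ of $C^-$ is at least $e^{-L}$, which gives the first condition in (3). Since $g(y,n)\ge0$, the homothety with center $n$ and ratio $d/(d+1)$ maps $C^+$ into $C^-$. So $C^+$ has volume fraction at most $eV$.

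Fix $v\ne0$ and let $b=\max_{C^+}|\langle q,v\rangle|$. After a change of sign, $\langle q^\star,v\rangle=b$ for some $q^\star\in C^+$. Put $\tau=1/(12d)$. The homothety with center $q^\star$ and ratio $(1-\tau)/(1+\tau)$ maps $C^+\cap\{\langle q,v\rangle\ge-\tau b\}$ into $C^+\cap\{\langle q,v\rangle\ge\tau b\}$. Hence the slab $C^+\cap\{|\langle q,v\rangle|<\tau b\}$ has volume fraction at most $2d\tau eV<0.46V$.

At least $0.52Vm$ lattice points of $C^-$ lie outside this slab, whereas $|I|\le3Vm$. Thus $v^\top\Sigma_Iv/|I|\ge\tau^2b^2/6\ge b^2/(30d)^2$. ∎

For nonempty $I$, let $Z_I$ be the least power of two that is at least $|I|$, and put $\lambda_I=\varepsilon^2Z_I$. Let $P_I$ be the spectral projection of $\Sigma_I$ onto the eigenvalues greater than $\lambda_I$. Define
$$T_I\zeta=(\Sigma_I+\lambda_I\mathbf I)^{-1}\sum_{j\in I}\zeta_jq_j,\qquad\zeta\in\mathbb R^m.$$
We give $\mathbb R^m$ the maximum norm. For balanced $I$, condition (3) and the inequality $x/(x^2+\lambda)\le1/(2\sqrt\lambda)$, applied to singular values, give
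$$|(\mathbf I-P_I)q_j|\lesssim\varepsilon\quad(j\in I),\qquad\|T_I\|\le1/(2\varepsilon). \tag{5}$$

**Lemma 4.** There is a function $\Psi$ on the balanced sets, with $0\le\Psi\lesssim1$, such that for balanced $J\subset I$,
$$\|P_I-P_J\|+\varepsilon^{-1}\max_{j\in J}|(P_I-P_J)q_j|+\varepsilon\|T_I-T_J\|\le\Psi(I)-\Psi(J). \tag{6}$$

*Proof.* It suffices to show that the left side of (6) has sum $\lesssim1$ along every decreasing chain of balanced sets. We may then define $\Psi(I)$ as the largest such sum over chains starting at $I$.

*Step 1: Reduction.* By (5), each single step contributes $\lesssim1$. By (3), $Z_I$ takes $O(L)$ values. While it is constant, the rank of $P_I$ is nonincreasing. We may therefore assume that $Z$, $\lambda$, and the rank are constant along the chain.

Interpolate the indicator vectors of consecutive sets linearly. This gives nonincreasing weights $\omega_j$, a matrix $\Sigma=\sum_j\omega_jq_jq_j^\top$, and corresponding maps $P$ and $T$. Primes denote derivatives along the interpolation. The ordered eigenvalues $\mu_k\le Z$ of $\Sigma$ are nonincreasing, so the number above $\lambda$ remains constant.

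*Step 2: The projection.* A linear family of symmetric matrices has analytic eigenpairs [18, Sec. II.6]. Thus, except at finitely many points, there is an orthonormal eigenbasis with $\Sigma'_{kk}=\mu_k'$. Up to symmetry, the only nonzero entries of $P'$ are $P'_{kl}=\Sigma'_{kl}/(\mu_k-\mu_l)$, where $\mu_k>\lambda\ge\mu_l$. Since $-\Sigma'\succeq0$, almost everywhere
$$|P'_{kl}|\le\frac{\sqrt{\mu_k'\mu_l'}}{\mu_k-\mu_l}\le\left(\arctan\sqrt{\frac{\lambda-\mu_l}{\mu_k-\lambda}}\right)'. \tag{7}$$
The second inequality is the arithmetic-geometric mean inequality for $|\mu_k'|/(\mu_k-\lambda)$ and $|\mu_l'|/(\lambda-\mu_l)$. Where $\mu_l=\lambda$, we have $\mu_l'=0$ almost everywhere. Hence $\int|P'_{kl}|\le\pi/2$, which handles the first term of (6).

*Step 3: Its action on active normals.* If $j$ belongs to the smaller set of the current step, then $q_jq_j^\top\preceq2(30d)^2\Sigma/Z$. Therefore $|P'q_j|\lesssim\sum_{k,l}|P'_{kl}|\sqrt{\mu_k/Z}$, with the sum over the pairs in Step 2.

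Where $\mu_k\le2\lambda$, a summand has integral $O(\varepsilon)$ by Step 2. Where $\mu_k>2\lambda$, (7) bounds it by $2\sqrt{|\mu_k'|/\mu_k}\sqrt{|\mu_l'|/Z}$. By Cauchy–Schwarz, this has integral at most $2\varepsilon\sqrt{\ln\varepsilon^{-2}}$. This handles the second term.

*Step 4: The map $T$.* Put $S=\Sigma+\lambda\mathbf I$ and $\ell_j=q_j^\top S^{-1}q_j$. For $\|\zeta\|_\infty\le1$,
$$T'\zeta=S^{-1}\sum_j\omega_j'q_j(\zeta_j-\langle q_j,T\zeta\rangle),\qquad|S^{-1}q_j|\le\sqrt{\ell_j/\lambda},\qquad|S^{1/2}T\zeta|\le\sqrt Z.$$
Consequently,
$$\varepsilon\|T'\|\le\sum_j|\omega_j'|\big(\sqrt{\ell_j/Z}+\ell_j\big)\le\frac1Z\sum_j|\omega_j'|-2(\ln\det S)'.$$
The integral of the right side is at most $1+2d\ln(1+\varepsilon^{-2})\lesssim1$. ∎

We can now define the flow. Let $\chi$ be smooth and nondecreasing, equal to $0$ exactly on $(-\infty,-3-3/d]$ and to $1$ exactly on $[-3,\infty)$. With $\chi_j=\chi(g_j/\varrho)$, put
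$$W_I=P_I(\varrho\bar q+\kappa T_I\mathbf g),\qquad\Theta_I=\prod_{j\in I}\chi_j\prod_{j\notin I}(1-\chi_j),\qquad W=\sum_{I\ne\emptyset}\Theta_IW_I,$$
where $\mathbf g=(g_1,\dots,g_m)$. The weights $\Theta_I$ sum to one and vanish unless $I^-\subset I\subset I^+$. On the shell, $|g_j|\le6\varrho$ for $j\in I^+$. Lemma 3 and (5) therefore give
$$W=\varrho\,(n+o(1)). \tag{8}$$

For $\theta\in\mathbb S$, start at the point $y(0)=s(M)+\rho\theta$, $\rho>0$, where $\varrho=a+R$. Follow $\dot y=-W$ until $\varrho=a$, and call the endpoint $Y(M,a,\theta)$.

**Lemma 5.** The map $Y$ is $C^3$ in $(h,a,\theta)$, and $Y(M,a,\cdot)$ is a diffeomorphism of $\mathbb S$ onto $\{\varrho=a\}$. Moreover,
$$|\delta Y|\lesssim\varepsilon^{-3/2}\big(\|\delta h\|+|\delta a|+(a+R)|\delta\theta|\big). \tag{9}$$

*Proof. Step 1: The endpoints.* Convexity and $\varrho(s(M))=0$ give $\rho\langle\nabla\varrho,\theta\rangle\ge a+R$ at $y(0)$. Since $\rho\le3(a+R)$, we have $\langle\nabla\varrho,\theta\rangle\ge1/3$. By (8), $\dot\varrho=-(1+o(1))\varrho$ along the flow. Both crossings are thus transversal. The field $W$ is $C^{p-2}$ in $(y,h,a)$, with $p\ge5$, so the regularity and diffeomorphism claims follow.

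Let $\xi(t)=\delta y(t)$ be the variation at fixed time, and let $X$ be the maximum of $|\xi|$ along the trajectory. Implicit differentiation at the two crossings gives
$$|\xi(0)|\lesssim E+(a+R)|\delta\theta|,\qquad|\delta Y|\lesssim X+E.$$
Since $E\lesssim\|\delta h\|+|\delta a|$, it remains to prove $X\lesssim|\xi(0)|+\varepsilon^{-3/2}E$.

*Step 2: Normals become inactive only once.* By (8), $|\dot g_j|\le(1+o(1))\varrho$. Hence $\frac d{dt}(g_j/\varrho)\le-1$ whenever $g_j/\varrho\le-3$. It follows that both sets $I^\pm(t)$ decrease, and that
$$I^+(t+3)\subset I^-(t),\qquad\chi'(g_j/\varrho)\le-\dot\chi_j. \tag{10}$$

*Step 3: The variational equation.* The total variation of $\mathbf g$ is $\zeta=Q\xi+\zeta^0$, where $\|\zeta^0\|_\infty\le\eta X+E$. Regard $W_I$ as a function of $\mathbf g$. Its derivative is $DW_I=P_I(Q^\top\mathcal H+\kappa T_I)$, where
$$\mathcal H=(p-1)\operatorname{diag}\big(m^{-1}[g_j/\varrho]_+^{p-2}\big)-(p-2)\alpha\alpha^\top$$
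is the Hessian of $\varrho^2/2$ in $\mathbf g$. This matrix is positive semidefinite and supported on indices with $g_j>0$. The absolute values of its entries sum to at most $2p$.

For $I^-\subset J\subset I\subset I^+$, estimates (5) and (6) now give
$$\|DW_I-DW_J\|+\varrho^{-1}|W_I-W_J|\lesssim\varepsilon^{1/2}(\Psi(I)-\Psi(J)). \tag{11}$$
For the second term we used Euler's identity $W_I=DW_I\,\mathbf g$, in which only coordinates in $I$ enter.

We have
$$\dot\xi=-\sum_I\Theta_I\,DW_I\,\zeta-\sum_j\delta\chi_j\sum_{I\not\ni j}\Theta_I^{(j)}(W_{I\cup\{j\}}-W_I),$$
where $\Theta_I^{(j)}$ omits the $j$th factor. By (11), replacing each $DW_I$ in the first sum by $DW_{I^-}$ makes an error $\lesssim\varepsilon^{1/2}(X+E)(\Psi(I^+)-\Psi(I^-))$. By (10) and the monotonicity of $\Psi$, the last factor has time integral at most $3\max\Psi$.

In the second sum, only indices with $0<\chi_j<1$ contribute, so all sets of nonzero weight lie between $I^-$ and $I^+$. Also $|\delta\chi_j|\le7\chi'(g_j/\varrho)\|\zeta\|_\infty/\varrho$. By (10) and (11), this sum has norm
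$$\lesssim\varepsilon^{1/2}(X+E)\Big(-\frac d{dt}\sum_I\Theta_I\Psi(I)\Big),$$
and the last factor has integral at most $\max\Psi$.

Write $P=P_{I^-(t)}$, $T=T_{I^-(t)}$, and $H=Q^\top\mathcal HQ\succeq0$. We have shown that
$$\dot\xi=-P\big[(H+\kappa TQ)\xi+b\big]+\varphi,\qquad|b|\lesssim\eta X+E,\qquad\int|\varphi|\,dt\lesssim\varepsilon^{1/2}(X+E). \tag{12}$$
The projection $P$ is piecewise constant, and by (6) the norms of its jumps sum to at most $\max\Psi$.

*Step 4: A bound independent of the duration.* Split $\xi$ into $\xi^\parallel=P\xi$ and $\xi^\perp=\xi-P\xi$. Completing the square and using (5),
$$-\langle\xi^\parallel,H\xi\rangle\le\tfrac14\langle\xi^\perp,H\xi^\perp\rangle\lesssim\varepsilon^2X^2.$$
The matrix $TQ=(\Sigma_{I^-}+\lambda_{I^-}\mathbf I)^{-1}\Sigma_{I^-}$ commutes with $P$ and is at least $1/2$ on its range. Hence, for some $c_1\lesssim1$,
$$\langle\xi^\parallel,\dot\xi-\varphi\rangle\le c_1\varepsilon^2X^2+c_1(\eta X+E)|\xi^\parallel|-\tfrac\kappa2|\xi^\parallel|^2.$$
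The right side is nonpositive whenever $|\xi^\parallel|\ge X_0$, for a constant
$$X_0\lesssim\varepsilon^{1/4}X+\varepsilon^{-3/2}E.$$

Consider
$$\mathcal V=|\xi|^2-\min\{|\xi^\parallel|,X_0\}^2=|\xi^\perp|^2+\big[|\xi^\parallel|^2-X_0^2\big]_+.$$
Between jumps, $\dot{\mathcal V}\le2X|\varphi|$ almost everywhere. At a jump $\Delta P$, the value changes by at most $2X_0X\|\Delta P\|$. Therefore
$$X^2\le|\xi(0)|^2+X_0^2+2X_0X\max\Psi+2X\int|\varphi|\,dt.$$
After substituting the bounds on $X_0$ and $\varphi$, the coefficient of $X^2$ on the right is $o(1)$. Absorbing this term gives $X\lesssim|\xi(0)|+\varepsilon^{-3/2}E$. ∎

**Theorem 2 (Bounded-drift barrier coordinates).** There is an absolute constant $C$ such that every dimension $d\ge2$ admits a smooth barrier atlas with $\Phi_{K+w}=\Phi_K+w$ for all $w\in\mathbb R^d$, and
$$|\Phi_K(z)-\Phi_{K'}(z)|\le(2d)^Cd_H(K,K'),\qquad\|D\Phi_K(z)\|\le(2d)^C\operatorname{diam}K \tag{13}$$
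for all convex bodies $K,K'$ and all $z\in\mathbb R^d$.

*Proof.* Fix $\gamma$ large enough for the preceding lemmas, with every $o(1)$ term at most $1/10$. Any quantity $\lesssim\varepsilon^{-3/2}$ is then bounded by a fixed power of $2d$.

Let $s,R,r$ now belong to $K$. Choose a smooth $\psi:[0,\infty)\to[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, with $|\psi'|\le2$. For $b>0$, set
$$a=rb,\qquad M=s+\psi(a/R)(K-s),\qquad\Xi_K(b,\theta)=s+\frac{Y(M,a,\theta)-s}{(1+b)^{17}}.$$

*Step 1: The surfaces fill the interior.* Let $\rho_b$ be the radial function of $\{\varrho=a\}$ about $s$. Since $\|\partial_ah_M\|\le2$ and $|\partial_aR(M)|\le2$, Lemma 3(b) gives $|\partial_b(\varrho-a)|\le8r$ on this surface.

By convexity, $\langle\nabla\varrho(y),y-x\rangle\ge a$ there for every $x\in M$. If $b>1$, take $x=s$. If $b\le1$, then $M=K$, and we take $x=s+r\nabla\varrho/|\nabla\varrho|$. In both cases $\langle\nabla\varrho,y-s\rangle\ge r(1+b)/2$. Thus
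$$|\partial_b\ln\rho_b|\le16/(1+b),$$
and $(1+b)^{-17}\rho_b$ has strictly negative derivative in $b$. As $b\to0$, it tends to the radial function of $K$ by Lemma 3(a).

For $b\ge2R/r$, we have $M=\{s\}$, and the flow time is zero. By homogeneity, $Y=s+a\rho_\star(\theta)\theta$, where $\rho_\star\in[1/2,2]$ is the radial function of a fixed convex body. Hence $(1+b)^{-17}\rho_b\to0$ as $b\to\infty$. Together with Lemma 5, this shows that $\Xi_K$ is a diffeomorphism of $(0,\infty)\times\mathbb S$ onto $\operatorname{int}K\setminus\{s\}$.

*Step 2: The center.* Fix a smooth positive function $\tau$ on $(0,\infty)$ with $\tau'<0$, equal to $1/b$ near zero and to $b(1+b)^{-17}$ for $b\ge1$. Define
$$\Phi_K\big(\tau(b)\rho_\star(\theta)\theta\big)=\Xi_K(b,\theta),\qquad\Phi_K(0)=s.$$
Near the origin, locally uniformly in $K$, this is $\Phi_K(z)=s+rz$. The atlas is therefore smooth. Every operation used commutes with translations.

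*Step 3: The drift gain.* At fixed $(b,\theta)$, Lemma 2 gives $|\delta a|+\|\delta h_M\|\lesssim(1+b)\|\delta h_K\|$. Here we use $\|h_{K-s}\|\le R$, and $a\le2R$ wherever $\psi'(a/R)\ne0$. By (9) and the factor $(1+b)^{-17}$, we obtain $|\delta\Xi_K|\lesssim\varepsilon^{-3/2}\|\delta h_K\|$. Integration along the Minkowski segment from $K$ to $K'$ proves the first bound in (13).

*Step 4: The spatial derivative.* From (9) and $|Y-s|\le2R(1+b)$,
$$|\partial_b\Xi_K|\lesssim\varepsilon^{-3/2}R(1+b)^{-17},\qquad\|\partial_\theta\Xi_K\|\lesssim\varepsilon^{-3/2}R(1+b)^{-16}.$$
For an absolute $c>0$, we have $|\tau'|\ge c(1+b)^{-17}$ and $\tau\ge c(1+b)^{-16}$. As a function of $z$, $\tau$ is the gauge of a convex body containing $\frac12\mathbb B$. Hence $|\delta\tau|\le2|\delta z|$ and $|\delta\theta|\le2|\delta z|/\tau$. It follows that $\|D\Phi_K\|\lesssim\varepsilon^{-3/2}R$, and $R\le d\operatorname{diam}K$ completes the proof. ∎

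*Remark 1.* For any Lipschitz map $F$ from a metric space to the convex bodies, $(x,z)\mapsto\Phi_{F(x)}(z)$ parametrizes the interiors of the values injectively. Its Lipschitz constant in $x$ is at most $(2d)^C\operatorname{Lip}F$. This is an injective counterpart of the parametrization theorems in [8], [9].

### C. Directed safe coordination

Take a smooth atlas that commutes with translations, has gain at most $\Lambda$, and satisfies $\|D\Phi_K\|\le\Lambda'\operatorname{diam}K$. Theorem 2 supplies one. The controller and cascade below are those of [5], written in the new coordinates.

Let $z_i=\Phi_{K(t)}^{-1}(x_i)$ and $\mathbf J_i=D\Phi_{K(t)}(z_i)$. Let $w_i=(\partial_t\Phi_{K(t)})(z_i)$ be the drift, so that $u_i=\mathbf J_i\dot z_i+w_i$. For gains $k,c_i>0$, set
$$\beta_i=-k\sum_ja_{ij}(z_i-z_j),\qquad e_i=\mathbf J_i^{-1}(u_i-w_i)-\beta_i,$$
$$v_{il}=\frac{\big[\dot{\mathbf J}_i\dot z_i+\dot w_i+\mathbf J_i(\dot\beta_i-c_ie_i)\big]_l+p_{1,il}p_{2,il}u_{il}}{p_{1,il}\,\sigma_{il}(u_{il})}. \tag{14}$$
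By the chain rule, (14) depends only on the corridor, its first two derivatives, and the states $(x_j,u_j)$ of agent $i$ and its in-neighbors.

For a compact initial set $\mathcal K\subset(\operatorname{int}K(0))^N\times\prod_i\mathcal U_i$, define
$$E_i=\sup_{\mathcal K}|e_i(0)|,\qquad M_{\mathcal K}=\sup_{\mathcal K}\max_i|z_i(0)|+\frac{\max_iE_i}{\min_ic_i},$$
$$U_i=\Lambda\nu+\Lambda'D_0\big(2kd_i^{\rm in}M_{\mathcal K}+E_i\big).$$

**Theorem 3 (APC in convex corridors).** Suppose Assumptions 1 and 2 hold and
$$\mathcal W+U_i\mathbb B\subset\mathcal U_i\qquad\text{for every }i. \tag{15}$$
Then the closed loop has a unique solution on $[0,\infty)$ from each point of $\mathcal K$. The agents keep a uniform positive distance from $\partial K(t)$, the inputs remain in $\mathcal W+U_i\mathbb B$, and the commands are bounded. Moreover, $x_i(t)-\Phi_{K(t)}(z_\infty)\to0$ exponentially, where $z_\infty=\sum_i\pi_i\big(z_i(0)+e_i(0)/c_i\big)$.

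*Proof. Step 1: The cascade.* On the admissible domain, the closed loop is continuous in time and locally Lipschitz in the state. Substituting (14) into (1) and differentiating $u_i=\mathbf J_i\dot z_i+w_i$ gives
$$\dot z=-k(\mathcal L\otimes\mathbf I)z+e,\qquad\dot e_i=-c_ie_i.$$
Variation of constants and row-stochasticity yield $|z_i|\le M_{\mathcal K}$. Also $|e_i|\le E_i$.

*Step 2: The inputs.* Let $w\in\mathcal W$ be as in Assumption 2 at time $t$. Apply (2) to $K(t+\tau)$ and $K(t)+\tau w$, and let $\tau\to0$. This gives $|w_i-w|\le\Lambda\nu$. Hence $|u_i-w|\le U_i$.

*Step 3: Continuation and convergence.* By Assumption 2 and Blaschke's selection theorem, the bodies $K(t)$ lie in a compact family of convex bodies. For $K$ in this family and $|z|\le M_{\mathcal K}$, the distance from $\Phi_K(z)$ to $\partial K$ is bounded below. The inverse Jacobian and all derivatives entering (14) are bounded there. By (15), each $\sigma_{il}(u_{il})$ is bounded below. Thus the commands are bounded, and the solution cannot leave the admissible domain in finite time. The cascade and Assumption 1 give $z_i\to z_\infty$ exponentially, and $|x_i-\Phi_{K(t)}(z_\infty)|\le\Lambda'D_0|z_i-z_\infty|$. ∎

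**Corollary 1 (Authority independent of shape).** Use the atlas of Theorem 2 under Assumptions 1 and 2, and suppose $\mathcal W+(2d)^C\nu\mathbb B\subset\mathcal U_i$ for all $i$. For every compact set of initial positions in $(\operatorname{int}K(0))^N$, the conclusions of Theorem 3 hold whenever $k$ and all $|u_i(0)-w_i(0)|$ are sufficiently small.

*Proof.* Take $\Lambda=\Lambda'=(2d)^C$. As these quantities tend to zero, $E_i\to0$ and $M_{\mathcal K}$ stays bounded. Thus $U_i\to(2d)^C\nu$, and (15) follows because $\mathcal U_i$ is open. ∎

*Remark 2.* The authority required in Corollary 1 does not involve the aspect ratio $D_0/r_0$ or the initial distance to the wall. The admissible size of $k$, the tolerance on $u_i(0)$, and the command bound may depend on both.

## IV. An Analytical Example

Consider an ellipse with semiaxes $1$ and $\tau<1$, rotating about its center at unit angular speed. In the body frame its support function is $h(\phi)=(\cos^2\phi+\tau^2\sin^2\phi)^{1/2}$. Since
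$$h'^2=1+\tau^2-h^2-\tau^2/h^2\le(1-\tau)^2,$$
with equality when $h^2=\tau$, the wall speed is $1-\tau$.

The boundary point with a fixed outer normal reaches the speed $h''(\pi/2)=1/\tau-\tau$. By the proof of Proposition 1, its trajectory is a pointwise limit of frozen trajectories of any monotone atlas. A speed bound valid for all those trajectories is therefore at least $1+1/\tau$ times the wall speed, a factor of $101$ at $\tau=0.01$. For the atlas of Theorem 2, this factor stays bounded as $\tau\to0$.

## V. Conclusions and Future Work

The wall-speed bound behind scalar networked APC extends to all convex corridors, at a cost that depends only on the dimension. For $d\ge2$, the infimum of the drift gain lies between $\sqrt{1+\mathsf S_{d-1}^2}$ and $(2d)^C$, although gradient and radial coordinates have no finite gain. The resulting atlas gives regional safe consensus over rooted digraphs with dynamically constrained inputs.

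We have not optimized the exponent, and the construction uses at least exponentially many normals in $d$. It remains open whether gain $O(\sqrt d)$ is attainable, whether $\sqrt2$ is sharp in the plane, and whether an atlas of polynomial gain can be evaluated efficiently. The lower bounds do not apply to coordinates that use the corridor's history.
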